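\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\def\eop{\hfill $\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\title{\Large\textbf{Sharp Limits of Testing for the Markov Property\\
via Forward and Backward Generators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-backward test of Zhou, Shi, Li and Yao (2023) checks the Markov property of a time series, and selects its order when applied to stacks of $k$ consecutive observations. Its authors note that it misses some alternatives. We determine how much it can miss. At order $k$, the population version of the test rejects every Markov chain whose order lies strictly between $k$ and $2k$, and we characterize all patterns of accepted and rejected orders that can occur. At $2k$ the failure is complete. Every Markov chain with a continuous transition density can be perturbed, by an arbitrarily small amount, into a deterministic recursion of order $2k$ without changing the joint law of any $2k$ observations. For $k=1$, this recursion is accepted at every order and every lag. On a finite alphabet, an exponentially mixing process that the order-$k$ test confuses exactly with a given chain can be predicted from $K\ge(2+\epsilon)k$ lags with exponentially small error. When $k=o(K)$, the smallest possible error is $\exp\{-Kh+o(K)\}$, where $h$ is the entropy rate of the chain.
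\end{abstract}

\section{Introduction}

A test of the Markov property is usually run to justify a Markov model, so it is the failure to reject that gets acted upon. It therefore matters what a time series can look like when the test finds nothing.

Many such tests measure features of the joint law of two observations. \citet{AFJ} use the Chapman--Kolmogorov equation, and \citet{CH} correlate forward residuals with past values. \citet{Shi} and \citet{Zhou} multiply a forward residual by a backward one. The product is doubly robust, which allows the residuals to be computed from neural generators. They estimate the order by testing stacks of $k=1,2,\ldots$ observations and stopping at the first acceptance. The power theorem of \citet{Zhou} assumes that the statistic has a nonzero mean (their Assumption 6(i)). They point out that this excludes some alternatives, but do not describe them. The later test of \citet{Xie} is of a different kind, as it targets full conditional independence at a fixed lag.

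Non-Markov solutions of the Chapman--Kolmogorov equation go back to \citet{Levy} and \citet{Feller}; see \citet{CB} for a recent treatment. \citet{RS} studied chains of order $N$ in which any $N$ variables are independent. \citet{CH94,CH01} constructed non-Markov processes that share the marginals of a given dimension with a finite chain. Deterministic examples are known when the sequence being imitated is i.i.d. They include random arithmetic progressions modulo one \citep[see][]{Janson} and the zero-entropy processes of \citet{Flaminio}. We are not aware of a deterministic imitation of a general chain, or of a sharp bound on how predictable an imitation can be.

In this article, we supply both, and show that twice the tested order is the exact limit of the forward-backward test. There are three main results.

First, at order $k$, the nonzero mean assumption holds automatically for every chain whose order lies strictly between $k$ and $2k$. A doubling rule describes exactly which sets of orders can be rejected (Theorem \ref{thm:pattern}).

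Second, every chain with a continuous transition density has a deterministic imitation of order exactly $2k$ (Theorem \ref{thm:det}). For instance, there is a noiseless recursion $X'_t=\Phi(X'_{t-2},X'_{t-1})$ in which every pair $(X'_s,X'_t)$ has the law of the corresponding pair in a given Gaussian AR(1) process. There are also nearly deterministic imitations that mix exponentially fast. Against these, the limiting power of the implemented test can equal its limiting size (Theorem \ref{thm:test}).

Third, the phenomenon does not depend on infinite precision. On a finite alphabet, the least prediction error of an imitation drops from a constant to an exponentially small quantity as the number of lags $K$ passes from $2k-1$ to $(2+\epsilon)k$. For $k=o(K)$, we prove a lower bound and give a construction with the same exponent, which is the entropy rate of the imitated chain (Theorem \ref{thm:finite}). In all our constructions, the agreement with the chain is exact and holds at all lags at once.

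Section \ref{sec:setup} recalls the test and identifies what it measures. Section \ref{sec:order} treats order determination, and Section \ref{sec:pred} treats predictability. All proofs are in the Appendix.

\section{Hypotheses and Test Statistic}
\label{sec:setup}

\subsection{Hypotheses}

Let $X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary series in $\mathbb R^d$, with $\beta$-mixing coefficients $\beta_X(n)$. For $k\ge1$, let $M_kX$ be the stationary Markov chain of order $k$ whose blocks of length $k+1$ have the same law as those of $X$. The null hypothesis at order $k$ is that $X$ and $M_kX$ have the same law. Equivalently, the stacked series $Y_t=(X_t,\ldots,X_{t+k-1})$ is Markov.

\subsection{What the statistic measures}

Put $Pf(y)=\E\{f(Y_1)\mid Y_0=y\}$ and $P^*g(y)=\E\{g(Y_0)\mid Y_1=y\}$. These are the quantities that the forward and backward generators estimate. The statistic of \citet{Zhou} is a maximum of sample versions of
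\begin{equation}\label{eq:S}
S_k(q,f,g)=\E\big[\{f(Y_q)-Pf(Y_{q-1})\}\{g(Y_0)-P^*g(Y_1)\}\big],
\end{equation}
where $q\ge2$, and $f$ and $g$ are complex exponentials $y\mapsto\exp(iu^\top y)$.

We say that order $k$ is \emph{accepted} if \eqref{eq:S} vanishes for all such $q,f,g$, and \emph{rejected} otherwise. This definition gives the test exact generators, every lag and every frequency. We call a set of times a \emph{$k$-pair} if it is contained in the union of two windows, each consisting of $k$ consecutive integers. The following elementary observation is our starting point.

\begin{theorem}\label{thm:ck}
Order $k$ is accepted if and only if $X$ and $M_kX$ have the same law on every $k$-pair.
\end{theorem}

Thus the test checks the Chapman--Kolmogorov equations of the stacked series. Our constructions preserve the laws on $k$-pairs, so they apply equally to any other criterion that depends only on those laws.

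\section{Order Determination}
\label{sec:order}

If the test were consistent against all alternatives,{} the rejected orders would be exactly those below the true order. The next theorem lists what can happen instead.

\begin{theorem}\label{thm:pattern}
\begin{enumerate}[(i)]
\item If $X$ is Markov of order at most $2k-1$ and order $k$ is accepted, then $X$ is Markov of order at most $k$.
\item A set of positive integers is the set of rejected orders of some stationary series if and only if it is a union of sets $\{k:a<k<b\}$, with integers $0\le 2a\le b$.
\item Every set in (ii) is attained by a series on $[0,1]$ with $\beta_X(n)\le e^{-n}$, whose finite-dimensional densities are strictly positive trigonometric polynomials.
\end{enumerate}
\end{theorem}

We make two remarks. First, the first accepted order gives no upper bound on the true order, even for smooth and rapidly mixing series. For instance, a series of infinite order can be accepted exactly at $1,2,4,8,\ldots$.

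Second, the proof shows how acceptances can be combined. If $k_0<\cdots<k_m$ are accepted and $k_{j+1}<2k_j$ for all $j$, then $X$ agrees with $M_{k_0}X$ on blocks of length $2k_m$. Hence acceptance at all of $2,3,5,9,17,\ldots$ certifies order at most two. The strict inequality cannot be relaxed. It fails for the step from $1$ to $2$, and we show next that no collection of acceptances can certify order one.

\section{Predictability of Accepted Series}
\label{sec:pred}

We now fix a first-order chain $X$, and study the series that the test confuses with it. Write $|\cdot|$ for the maximum norm.

\subsection{Continuous state spaces}

\begin{assump}\label{as:cont}
The series $X$ is a stationary Markov chain on an open set $\mathcal X\subset\mathbb R^d$, with a transition density $p$ that is continuous on $\mathcal X\times\mathcal X$.
\end{assump}

This covers conditional Gaussian mixtures with continuous parameters. It also covers continuous transition densities on a cube, by passing to the interior.

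\begin{theorem}\label{thm:det}
Suppose Assumption \ref{as:cont} holds, and let $s\ge2$ and $\epsilon>0$. There are stationary series $X'$ and $X''$, on an extension of the probability space, with the following properties.
\begin{enumerate}[(i)]
\item Each has the same law as $X$ on every set of $s$ times, consecutive or not, and each is within distance $\epsilon$ of $X$ at all times.
\item For some Borel map $\Phi$, we have $X'_t=\Phi(X'_{t-s},\ldots,X'_{t-1})$ almost surely. If $X$ is mixing in the sense of ergodic theory, so is $X'$.
\item For some Borel map $\Phi''$, we have $\prob\{|X''_t-\Phi''(X''_{t-s},\ldots,X''_{t-1})|>\epsilon\}\le\epsilon$. Moreover, $\beta_{X''}(n)\le\beta_X(n-s-2)$ for $n>s+2$.
\end{enumerate}
\end{theorem}

The order $s$ is optimal, because (i) fixes the conditional law of an observation given its $s-1$ predecessors. With $s=2k$, Theorem \ref{thm:ck} shows that both series are accepted at orders $1,\ldots,k$, with the same generators as $X$. So Theorem \ref{thm:pattern}(i) fails at order $2k$ in the strongest sense, near every chain that satisfies Assumption \ref{as:cont}.

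\begin{example}
Let $X_t=\rho X_{t-1}+\varepsilon_t$, with $|\rho|<1$ and Gaussian noise, and take $s=2$. Then $X'$ is accepted at order one, because it has the bivariate laws of $X$. It is accepted at every higher order, because it is a second-order chain. Hence \eqref{eq:S} vanishes for all $k,q,f,g$. The sequential procedure returns the AR(1) model, although $X'$ has no noise at all.
\end{example}

The proof stores information in remote binary digits, as in the hardness result of \citet{SP}, and divides it among $s$ observations by the standard additive secret sharing scheme. The work lies in keeping the marginal laws exactly unchanged when the transition density depends on every digit.

The series $X'$ is not $\beta$-mixing. By contrast, $X''$ inherits exponential $\beta$-mixing from $X$, so we can also analyze the implemented test.

\begin{theorem}\label{thm:test}
Let $X$ be a stationary Markov chain, and let $X''$ be a stationary series with the same law on every set of $4k$ times. Suppose both are exponentially $\beta$-mixing. Run Algorithm 1 of \citet{Zhou} at order $k$ on $T$ observations, with a fixed number of chunks and fixed finite sets of lags and frequencies. Suppose the real and imaginary parts of the products in \eqref{eq:S} have positive variances. Suppose also that, for both series, the estimates of $Pf$ and $P^*g$ are bounded by one and have $L_2$ errors $o_p(T^{-1/4})$. Then the rejection probability has the same limit under $X''$ as under $X$.
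\end{theorem}

\subsection{Finite state spaces}

\begin{assump}\label{as:fin}
The series $X$ is a stationary Markov chain on a finite set $\cS$ with at least two elements, and all its transition probabilities $P(a,b)$ are positive.
\end{assump}

Let $\pi$ be the stationary law, and let $h=-\sum_{a,b}\pi(a)P(a,b)\log P(a,b)$ be the entropy rate. Let $\mathcal I_k$ be the class of stationary, exponentially $\beta$-mixing series with the same law as $X$ on every $k$-pair. By Theorem \ref{thm:ck}, these are exactly the exponentially mixing series that are accepted at order $k$ with $X$ as the fitted model. The least error in predicting one of them from $K$ lags is
\[
e(k,K)=\inf_{X'\in\mathcal I_k}\ \min_{\Phi:\cS^K\to\cS}\ \prob\{X'_0\ne\Phi(X'_{-K},\ldots,X'_{-1})\}.
\]

\begin{theorem}\label{thm:finite}
Suppose Assumption \ref{as:fin} holds.
\begin{enumerate}[(i)]
\item If $1\le K<2k$, then $e(k,K)=1-\sum_a\pi(a)\max_bP(a,b)$, the prediction error of $X$ itself.
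\item There is $c>0$, depending only on $P$, such that $e(k,K)\ge cK^{-1}e^{-Kh}$ for all $k,K\ge1$.
\item For every $\epsilon>0$, there is $c_\epsilon>0$ such that $e(k,K)\le\exp(-c_\epsilon K)$ for all sufficiently large $K$ and all $k\le K/(2+\epsilon)$.
\item If $K\to\infty$ and $k=o(K)$, then $e(k,K)=\exp\{-Kh+o(K)\}$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) locate the transition at $K/k=2$. Part (iv) says that a series can imitate the chain exactly while following a deterministic rule for about as many steps as the chain has typical words of length $K$, and no longer.

Part (ii) adapts the dimension count for orthogonal arrays \citep{Rao}, and part (iii) starts from random covering in the manner of \citet{Wyner}. The main difficulty is the construction in (iv). For a fair coin, shift register sequences \citep{Golomb} suggest the exponent $\log 2$, but a general chain has no such algebraic structure. We generate long words in which no subword of length $K$ repeats. Their periodograms are steered so that each batch of words cancels the sampling error of the previous batch.

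We leave three questions open. We have not determined the exponent when $k$ is proportional to $K$. The series built for Theorem \ref{thm:finite} are functions of finite Markov chains, and we do not know whether they can be taken to be Markov of order $K$. Finally, the map $\Phi$ in Theorem \ref{thm:det} is only Borel, and we do not know how regular it can be made.

\appendix
\section{Proofs}

We prove the theorems in order, and collect three auxiliary lemmas in Section \ref{sec:aux}.

\subsection{Proof of Theorem \ref{thm:ck}}

Let $R_qf(y)=\E\{f(Y_q)\mid Y_0=y\}$. These operators are contractions on $L_2$ of the law of $Y_0$, with $R_0=I$ and $R_1=P$. Expanding \eqref{eq:S} and using stationarity,
\[
S_k(q,f,g)=\E\big[g(Y_0)\,\{(R_q-R_{q-1}P-PR_{q-1}+PR_{q-2}P)f\}(Y_0)\big].
\]
The complex exponentials span a dense subspace of $L_2$. So order $k$ is accepted if and only if the operator in parentheses vanishes for all $q\ge2$. By induction, this is equivalent to $R_q=P^q$ for all $q$. The latter says that $(Y_0,Y_q)$ has the same law under $X$ and $M_kX$. \eop

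\subsection{Proof of Theorem \ref{thm:pattern}}

\paragraph{Step 1: necessity.}
A block of length $2k$ is a $k$-pair. So if $k$ is accepted, $X$ and $M_kX$ agree on such blocks. These blocks determine a chain of order at most $2k-1$, which proves (i).

Suppose $a<b<2a$, and both $a$ and $b$ are accepted. Then $X$ and $M_aX$ agree on blocks of length $b+1$, so $M_jX=M_aX$ in law for $a\le j\le b$. Every $j$-pair is a $b$-pair, so every such $j$ is accepted. Therefore a nonempty run of rejected orders between two accepted orders $a<b$ has $b\ge2a$. A finite initial run has the required form with $a=0$. An infinite run $\{k:k>a\}$ is the union of the sets $\{k:a<k<b\}$ over $b\ge2a$.

\paragraph{Step 2: construction.}
We use a Riesz product. Let $(a_j,b_j)$, $j=1,2,\ldots$, be a finite or infinite list of distinct pairs with $0\le2a_j\le b_j$ and $b_j\ge1$. Put $\epsilon_j=2^{-j-1}e^{-b_j}/b_j$, $E_{t,j}=\{t,t-a_j,t-b_j\}$, and
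\[
c_{t,j}(x)=\epsilon_j\cos\{2\pi(3^{3j}x_t+3^{3j+1}x_{t-a_j}+3^{3j+2}x_{t-b_j})\}.
\]
For finite $F\subset\mathbb Z$, define a positive trigonometric polynomial on $[0,1]^F$ by
\[
p_F(x)=\prod_{t\in F}\Big\{1+\sum_{j:\,E_{t,j}\subset F}c_{t,j}(x)\Big\}.
\]
Expand it in complex exponentials. In each term, the frequency of $x_s$ is a signed sum of distinct powers of $3$. It is therefore nonzero whenever a chosen factor $c_{t,j}$ has $s\in E_{t,j}$. Integrating out $x_s$ removes exactly those terms, and leaves $p_{F\setminus\{s\}}$. Thus the $p_F$ are the densities of a stationary series $X$.

The factor indexed by $t$ is the conditional density of $x_t$ given the earlier coordinates in $F$. Let $F=F_-\cup F_+$ with $F_-\subset(-\infty,0]$ and $F_+\subset[n,\infty)$. The factors of $p_F$ and $p_{F_-}p_{F_+}$ agree for $t\le0$, and differ by at most $\sum_{j:b_j\ge t}\epsilon_j$ for $t\ge n$. Summing over $t$ gives $\beta_X(n)\le\sum_{j:b_j\ge n}b_j\epsilon_j\le e^{-n}$.

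The same construction, restricted to the pairs with $b_j\le k$, gives a chain of order at most $k$ with the same blocks of length $k+1$. That chain is $M_kX$. Its density on $F$ equals $p_F$ unless $F$ contains some $E_{t,j}$ with $b_j>k$. In that case the frequency of $c_{t,j}$ appears in only one of the two densities, by the uniqueness of signed ternary expansions. Finally, $E_{t,j}$ is a $k$-pair if and only if $\min(a_j,b_j-a_j)=a_j$ is less than $k$. So $k$ is rejected if and only if $a_j<k<b_j$ for some $j$. \eop

\subsection{Proof of Theorem \ref{thm:det}}

A dyadic cube of level $n$ is a half-open cube of the grid $2^{-n}\mathbb Z^d$. We say that a stationary sequence $(X_t,D_t)$ has \emph{free digits} if each $D_t$ is a dyadic cube and, given the whole sequence $D$, the $X_t$ are independent and uniform on $D_t$.

\paragraph{Step 1: the chain has free digits.}
Extend $p$ by zero outside $\mathcal X\times\mathcal X$. Let $p_n(x,y)$ be the infimum of $p$ over the product of the level-$n$ cubes containing $x$ and $y$, and let $p_{-1}=0$. Then $p_n\uparrow p$. Given $X$, draw independent labels $E_t$, with $E_t=n$ having probability $\{(p_n-p_{n-1})/p\}(X_t,X_{t+1})$. Let $D_t$ be the cube of level $\max(E_{t-1},E_t)$ containing $X_t$.

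Given $X_{-n}$, the joint density of the subsequent observations and labels up to time $n$ is
\[
\prod_{t=-n}^{n-1}(p_{e_t}-p_{e_t-1})(x_t,x_{t+1}).
\]
For $|t|<n$, it depends on $x_t$ only through its cube of level $\max(e_{t-1},e_t)$. So given $(D_t)_{|t|<n}$, the corresponding $X_t$ are independent and uniform on their cubes. Letting $n\to\infty$ shows that $(X,D)$ has free digits.

\paragraph{Step 2: one modification.}
Let $(X,D)$ be any sequence with free digits, and let $\eta>0$. We construct $(\widetilde X,\widetilde D)$ with free digits, such that $|\widetilde X_t-X_t|\le\eta$, the laws on all sets of $s$ times are unchanged, and some Borel map $\Phi$ satisfies
\begin{equation}\label{eq:near}
\prob\{|\widetilde X_1-\Phi(\widetilde X_{1-s},\ldots,\widetilde X_0)|>\eta\}\le\eta.
\end{equation}

Choose $M$ so that $2^{-M}\le\eta$, and so that the level of $D_0$ exceeds $M$ with probability at most $\eta/(2s)$. Let $Q_t$ be the level-$M$ cube containing $X_t$. Replace $D_t$ by $D_t\cap Q_t$, which preserves free digits. Put $I_t=\{t-s+1,\ldots,t\}$, and let $G_t$ be the event that $D_u$ has level $M$ for all $u\in I_t$. Then $G_t$ is determined by $D_{I_t}$, and $\prob(G_t)\ge1-\eta/2$.

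Enumerate the level-$M$ cubes. Apply the randomized probability integral transform to $Q_{t+1}$, conditionally on $D_{I_t}$, using fresh i.i.d.\ uniform variables $U_t$. This gives a uniform variable $W_t$ that is independent of $D_{I_t}$, and that determines $Q_{t+1}$ together with $D_{I_t}$. For fixed $D_{I_t}$, each value of $Q_{t+1}$ corresponds to an interval of values of $W_t$. Let $C_t\in\{0,1\}^m$ consist of the first $m$ binary digits of $W_t$. For $m$ large, $Q_{t+1}$ is recovered from $(D_{I_t},C_t)$ with error probability at most $\eta/2$.

When $D_t$ has level $M$, split binary digits $M+1,\ldots,M+sm$ of the first coordinate of $X_t$ into $s$ groups $V_{t,0},\ldots,V_{t,s-1}\in\{0,1\}^m$. Given $(D,U)$, all these digits are independent fair bits. Obtain $\widetilde X$ by replacing $V_{t,0}$, whenever $G_t$ occurs, by
\[
\widetilde V_{t,0}=C_t\oplus V_{t-1,1}\oplus\cdots\oplus V_{t-s+1,s-1},
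\]
where $\oplus$ is addition modulo two. Call $\widetilde V_{t,0},V_{t-1,1},\ldots,V_{t-s+1,s-1}$ the shares of $C_t$. There is one share at each time in $I_t$, and different values of $t$ use different groups. Given $(D,U)$, the sets of shares are independent, and any $s-1$ shares of one $C_t$ are independent and uniform.

Let $F$ be a set of $s$ times. If $F$ is not an interval, it contains no full set of shares, so $\widetilde X_F$ and $X_F$ have the same law given $(D,U)$. If $F=I_t$, the same holds outside $G_t$. On $G_t$, the digits are uniform subject to the single constraint that the shares of $C_t$ sum to $C_t$. Since $C_t$ is uniform given $D_F$, averaging over it removes the constraint. So $\widetilde X_F$ and $X_F$ have the same law in all cases.

We have $\widetilde X_t\in Q_t$. On $G_t$, both $D_{I_t}$ and $C_t$ can be read from $\widetilde X_{I_t}$, which gives \eqref{eq:near}. Finally, let $\widetilde D_t$ be the cube of level $M+sm$ containing $\widetilde X_t$ if $D_t$ has level $M$, and let $\widetilde D_t=D_t$ otherwise. The digits beyond these cubes have not been used, so they remain free.

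\paragraph{Step 3: iteration.}
Apply Step 2 once to the sequence of Step 1, with $\eta=\epsilon$, and call the result $X''$. Each $X''_t$ is a function of $X$ and of independent i.i.d.\ variables at times $t-s,\ldots,t+2$. This proves the claims about $X''$.

For $X'$, apply Step 2 repeatedly with $\eta_1=\epsilon/2,\eta_2,\ldots$, to obtain $X^1,X^2,\ldots$. After the $j$th application, choose a Lipschitz map $\Phi_j$ that is within $\eta_j$ of the predictor in \eqref{eq:near}, except with probability $\eta_j$. Let $\Lambda_j$ be its Lipschitz constant, and put $\eta_{j+1}=\eta_j/(2+2\Lambda_j)$.

The $X^j$ converge uniformly to a stationary series $X'$ that satisfies (i), and $|X'_t-X^j_t|\le\eta_j/(1+\Lambda_j)$. Therefore
\[
\prob\{|X'_1-\Phi_j(X'_{1-s},\ldots,X'_0)|>3\eta_j\}\le2\eta_j.
\]
So $X'_1$ is almost surely a Borel function of its $s$ predecessors. Also, $X'$ is a shift-equivariant function of $X$ and an independent i.i.d.\ sequence. It is therefore mixing if $X$ is. \eop

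\subsection{Proof of Theorem \ref{thm:test}}

Let $\Psi_t$ be the vector of real and imaginary parts of the products in \eqref{eq:S}, shifted to time $t$. Let $\widehat\Psi_t$ be the same vector computed with generators trained on earlier chunks. The test uses normalized sums of $\widehat\Psi_t$, and takes its critical value from averages of $\widehat\Psi_t\widehat\Psi_t^\top$.

Each coordinate of $\Psi_t$ is a sum of four functions of $k$-pairs. Hence $\E\Psi_t=0$, and each $\E\Psi_0\Psi_t^\top$ is the same under the two series. Bounded stationary sequences with summable mixing coefficients obey the central limit theorem \citep{Ibr}. So the normalized sums of $\Psi_t$ have the same Gaussian limit under both series.

Discard the first $\lceil\log^2T\rceil$ terms of each chunk, which has a negligible effect. By the coupling lemma of \citet{Berbee}, the rest of the chunk equals a copy independent of the training data, except with a probability bounded by the $\beta$-coefficient of the gap. Work with this copy, condition on the estimates, and let $\delta$ be their largest $L_2$ error. The mean of $\widehat\Psi_t-\Psi_t$ depends only on laws of $k$-pairs, so it may be computed under $X$. There it is the mean of the product of the two estimation errors, and is $O(\delta^2)$. Its autocovariance at lag $j$ is $O\{\min(\delta^2,e^{-cj})\}$.

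As $\delta=o_p(T^{-1/4})$, the normalized sum of $\widehat\Psi_t-\Psi_t$ is $o_p(1)$, and the average of $\widehat\Psi_t\widehat\Psi_t^\top$ tends to $\E\Psi_0\Psi_0^\top$. The maximum statistic and the critical value thus have the same limits under both series. The limiting law of the maximum is continuous, and the result follows. \eop

\subsection{Proof of Theorem \ref{thm:finite}, parts (i) to (iii)}

From now on, $\mu$ is the law of $X$, a subscript $F$ denotes the marginal on $F$, and $\mu(f)$ denotes an integral. Constants may depend on $P$. Let $p_{\min}$ and $p_{\max}$ be its smallest and largest entries.

We use the following inequality \citep[Theorem 1.2]{KR}. If changing one coordinate changes $f$ by at most one, then, for any initial law,
\begin{equation}\label{eq:conc}
\prob\{|f(X_1,\ldots,X_n)-\E f|\ge x\}\le2\exp\{-p_{\min}^2x^2/(2n)\}.
\end{equation}

\paragraph{Part (i).}
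A block of length $K+1\le2k$ is a $k$-pair, so it has the same law as under $X$.

\paragraph{Part (ii).}
Let $X'\in\mathcal I_k$, and let $\Phi$ have error probability $e'$. Put $U=(X'_{1-K},\ldots,X'_0)$. Consecutive pairs have the same law as under $X$, so the entropy $H$ of $U$ is at most $Kh+\log|\cS|$. By Markov's inequality, the set $G=\{u:\prob(U=u)\ge e^{-H-1}\}$ has probability at least $1/(H+1)$.

Fix $a\in\cS$, and put $f_t=1\{X'_t=a\}-\pi(a)$. Then $|f_t|\ge c_0=\min\{\pi(a),1-\pi(a)\}$. The $f_t$ have the same summable covariances as under $X$, so their covariance matrix has norm at most a constant $C_0$. Hence $\sum_t(\E f_tW)^2\le C_0\E W^2$ for every $W\in L_2$. Taking $W=1\{U=u\}$,
\begin{equation}\label{eq:bessel}
\sum_{t=1}^L\E(f_t\mid U=u)^2\le C_0e^{H+1}\qquad(u\in G).
\end{equation}
Let $L$ be the least integer exceeding $4C_0e^{H+1}/c_0^2$, and let $\mathcal E$ be the event that $\Phi$ errs at one of the times $1,\ldots,L$. Outside $\mathcal E$, each $f_t$ is determined by $U$. If $\prob(\mathcal E\mid U=u)\le c_0/2$, every term in \eqref{eq:bessel} is at least $c_0^2/4$, which is impossible for $u\in G$. Therefore $Le'\ge\prob(\mathcal E)\ge c_0/\{2(H+1)\}$, which proves (ii).

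\paragraph{Part (iii).}
Since $e(k,K)$ is nondecreasing in $k$, take $k=\lfloor K/(2+\epsilon)\rfloor$. Put $b=\lfloor\epsilon k/8\rfloor$, $w=k+2b$ and $\delta=h\epsilon/\{5(4+2\epsilon)\}$, so that $2wh\le Kh-5\delta K$. Let $L=\lceil e^{c_1K}\rceil$ for a small constant $c_1>0$.

Let $\mathcal T$ be the set of paths in $\cS^{\{0,\ldots,L\}}$ for which every subword $u$ of length $j\le K$ has $|\log\mu(u)+jh|\le\delta K$. By \eqref{eq:conc}, $\mu(\mathcal T^c)\le Le^{-cK}$, where $c>0$ does not depend on $c_1$. Draw $M=\lceil e^{Kh-2\delta K}\rceil$ independent paths $z^i$ from $\mu(\cdot\mid\mathcal T)$. Let $\nu$ be $\mu(\mathcal T)$ times their empirical law, plus the restriction of $\mu$ to $\mathcal T^c$.

Let $F$ be a union of two windows of length $w$, and let $y\in\cS^F$. If no path in $\mathcal T$ equals $y$ on $F$, then $\nu_F(y)=\mu_F(y)$. Otherwise,
\[
\mu_F(y)\ge p_{\min}e^{-2wh-2\delta K}\ge p_{\min}e^{-Kh+3\delta K}.
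\]
By Bernstein's inequality, $|\nu_F(y)-\mu_F(y)|\le e^{-\delta K/3}\mu_F(y)$, except with probability $2\exp(-ce^{\delta K/3})$. There are $e^{O(K)}$ choices of $(F,y)$. So with probability tending to one, this bound holds for all of them, and hence for all $w$-pairs.

If a word of length $K$ occurs exactly once among the $z^i$, let $\Phi$ return the letter that follows it. Define $\Phi$ arbitrarily in all other cases. The subword at a given position of $z^i$ occurs in another path with probability $O(MLe^{-Kh+\delta K})=O(Le^{-\delta K})$. It occurs elsewhere in $z^i$ with probability $O(Lp_{\max}^K)$, because each letter of the later occurrence is determined by the letters before it.

By Markov's inequality, there is a realization that satisfies the marginal bounds, and for which the error of $\Phi$ under $\nu$ at every position is at most $\mu(\mathcal T^c)+O\{L^2(e^{-\delta K}+p_{\max}^K)\}$. Lemma \ref{lem:glue} now proves (iii), provided $c_1$ is small enough. \eop

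\subsection{Proof of Theorem \ref{thm:finite}, part (iv)}
\label{sec:iv}

By (ii), only the upper bound remains. Fix $0<\delta<h/4$, and put $w=3k$. Choose an integer $\ell$ with $k+\log K=o(\ell)$ and $\ell=o(K)$. Let $N$ be the least multiple of $\ell$ exceeding $e^{K(h-4\delta)}$. We show that $e(k,K)=O(K/N)$. The letter $A$ denotes quantities bounded by $\exp\{O(k+\log K)\}$, so that $A=e^{o(\ell)}$.

Fix a letter $0\in\cS$. A \emph{monomial} is a function $\prod_{t\in J}1\{x_t=a_t\}$, where the support $J$ is finite and nonempty, and every $a_t\ne0$. The constant $1$ and the monomials supported in $F$ form a basis of the functions of $x_F$. A monomial is \emph{narrow} if its support fits in one window of length $w$.

Let $\mathcal M$ be the set of monomials supported on $w$-pairs in $\{1,\ldots,\ell\}$, and let $\mu_a$ be the law of $(X_1,\ldots,X_\ell)$ given $X_0=a$. Let $\tau\ge1/A$ be as in Lemma \ref{lem:depth}. That lemma lets us draw a block from any set $G$ with $\mu_a(G^c)\le\tau$, in such a way that each $m\in\mathcal M$ has a prescribed mean $\mu_a(m)+v(m)$, where $|v(m)|\le\tau$.

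We generate at most $e^{\delta K}$ words $(z_1,\ldots,z_N)$, one after another. For each word, we draw $z_0$ from $\pi$, and then draw $N/\ell$ successive blocks in this way, with $a$ equal to the preceding letter. Step 1 chooses the sets $G$, and Step 2 chooses the perturbations $v$. Step 3 combines the words, and Step 4 concludes.

\paragraph{Step 1: no subword of length $K$ repeats.}
Consider a window of length $K$ that contains the block about to be drawn. Call another such window a rival if it starts earlier, in this word or a previous one, and agrees with the part of our window generated so far. For each rival, exactly one value of the new block maintains the agreement. This is also true when the two windows overlap, since the letters are then determined recursively.

Let $G$ consist of the blocks $x$ that satisfy two conditions. First, $\mu_a(x)\le e^{-\ell(h-\delta)}$. Second, for each of the at most $K$ windows under consideration, $x$ retains at most a fraction $e^{-\ell(h-2\delta)}$ of the rivals. For one window, at most $e^{\ell(h-2\delta)}$ blocks violate the second condition. By \eqref{eq:conc}, for large $K$,
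\[
\mu_a(G^c)\le e^{-c\ell}+Ke^{-\delta\ell}\le\tau .
\]
Each window contains at least $K/\ell-2$ full blocks. Its final number of rivals is therefore at most $e^{\delta K}Ne^{-(K-2\ell)(h-2\delta)}<1$. So all subwords of length $K$, in all the words, are distinct, whatever the choice of $v$.

\paragraph{Step 2: steering the periodogram.}
View each word as a cycle indexed by $\mathbb Z_N$. Let $\mu^\circ$ be the law on cycles proportional to $\prod_{t\in\mathbb Z_N}P(z_t,z_{t+1})$. Since $P^n$ converges geometrically, $\mu^\circ$ has density $1+O(e^{-cN})$ with respect to $\mu$ on any arc of length at most $2N/3$.

Let $\mathcal N$ be the set of narrow monomials whose support starts at $0$, so that $|\mathcal N|\le A$. For $m\in\mathcal N$, let $m_t$ be its translate by $t$, and put
\[
\bar m_t=m_t-\mu(m),\qquad Z_m(\omega)=N^{-1/2}\sum_{t=1}^Ne^{i\omega t}\bar m_t,\qquad\omega\in(2\pi/N)\mathbb Z .
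\]
Let $\mathcal H$ consist of the functions $Z_m(0)$ and $\overline{Z_m(\omega)}Z_{m'}(\omega)$, for $m,m'\in\mathcal N$. They are invariant under rotation of the cycle. For a signed measure $\sigma$ on cycles, put $\|\sigma\|=\max_{H\in\mathcal H}|\sigma(H)|$. Let $\theta=\tau^2/(50|\mathcal N|)$.

Let $\sigma$ be rotation invariant, with total mass zero and $\|\sigma\|\le\theta$. We claim that the next word $z$ can be generated so that, given all previous words,
\begin{equation}\label{eq:steer}
|\E H(z)-\mu^\circ(H)-\sigma(H)|\le\theta/4,\qquad\prob\{|H(z)|>x\}\le Ce^{-cx/\ell}\qquad(H\in\mathcal H).
\end{equation}

\emph{Step 2.1: the perturbation.}
Define the symmetric matrix $\Gamma$ with entries $\Gamma^{mm'}_{st}=\sigma(\bar m_s\bar m'_t)$. Each $N\times N$ submatrix $\Gamma^{mm'}$ is circulant, with eigenvalues $\sigma\{\overline{Z_m(\omega)}Z_{m'}(\omega)\}$. So its operator norm is at most $\theta$, and that of $\Gamma$ is at most $\tau^2/50$. Also $|\sigma(m_t)|\le\theta N^{-1/2}$, and hence $|\sigma(m_sm'_t)|\le3\theta$. Draw a fresh vector $(\xi_{t,m})$ from Lemma \ref{lem:field} for this $\Gamma$.

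Call a monomial \emph{inner} if its support lies in one block and avoids the first and last $w$ sites of that block. In each block, set
\[
v(n)=\begin{cases}
\sigma(n)+\xi_{t,m}&\text{if $n=m_t$ is inner and narrow},\\
\sigma(n)&\text{if $n$ is inner and not narrow},\\
0&\text{if $n$ is not inner}.
\end{cases}
\]
Then $|v(n)|\le\tau$. Let $\chi_m(t)$ be the indicator that $m_t$ is inner. It vanishes for at most a fraction $3w/\ell$ of the values of $t$.

\emph{Step 2.2: moments.}
For now, ignore the fewer than $w$ translates $m_t$ that wrap around the cycle. Condition on $\xi$, and compute the mean of $m_sm'_t$ by integrating out the blocks from last to first. The integrand depends on the current block through the part of $m_sm'_t$ that lies in it. If some part lies in a later block, it also depends on the last letter. This is always a function of a $w$-pair: if both monomials meet the block and one continues past it, the window of the latter contains the last site.

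Each block is therefore integrated by the linear functional $\mu_a+v$, with $v(1)=0$, regardless of $G$. The contribution of $v$ is zero unless the part in that block is an inner monomial $n$. In that case, it is $v(n)$ times the remaining factor evaluated at last letter $0$. The same argument applies to a single monomial, and gives $\E(\bar m_t\mid\xi)=v(m_t)$.

Suppose that $s<t$, and that $m_s$ and $m'_t$ meet no common block. With $r$ the last site of the block containing $s$, we obtain
\[
\E(\bar m_s\bar m'_t\mid\xi)=\mu(\bar m_s\bar m'_t)+v(m_s)\,\mu(\bar m'_t\mid X_r=0)+v(m_s)v(m'_t).
\]
If instead they meet a common block, then averaging over $\xi$ gives
\[
\E(m_sm'_t)=\mu(m_sm'_t)+\chi_m(s)\chi_{m'}(t)\sigma(m_sm'_t).
\]
By Lemma \ref{lem:field} and the geometric mixing of $X$, both cases yield
\begin{equation}\label{eq:mom}
\E(\bar m_s\bar m'_t)=\mu(\bar m_s\bar m'_t)+\chi_m(s)\chi_{m'}(t)\Gamma^{mm'}_{st}+\rho_{st},
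\qquad\sum_t|\rho_{st}|\le\theta^2+O(\ell N^{-1/2}).
\end{equation}

\emph{Step 2.3: tails.}
Given $\xi$ and the first $j$ blocks, a monomial $m_t$ lying after them has mean $\mu(m_t\mid X_{j\ell}=z_{j\ell})+v(m_t)$. So the Doob martingale of $\sum_te^{i\omega t}m_t$ along the blocks has increments $O(\ell)$. By Azuma's inequality, $Z_m(\omega)-\E\{Z_m(\omega)\mid\xi\}$ is sub-Gaussian with variance proxy $O(\ell)$. The conditional mean equals $N^{-1/2}\sum_te^{i\omega t}\chi_m(t)\xi_{t,m}+O(1)$, which is sub-Gaussian by Lemma \ref{lem:field}.

The translates that wrap around change $Z_m(\omega)$ by $O(wN^{-1/2})$. This proves the tail bound in \eqref{eq:steer}. It also shows that those translates change $\E H$ by at most $AN^{-1/2}$.

\emph{Step 2.4: means.}
Let $H=\overline{Z_m(\omega)}Z_{m'}(\omega)$. Multiply \eqref{eq:mom} by $N^{-1}e^{i\omega(t-s)}$, and sum over $s$ and $t$. By geometric mixing, the first term gives $\mu^\circ(H)+O(A/N)$.

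Without the factors $\chi$, the second term would give exactly $\sigma(H)$. Each factor moves the unit vector $(N^{-1/2}e^{i\omega t})_t$ by at most $(3w/\ell)^{1/2}$ in Euclidean norm, and $\Gamma^{mm'}$ has norm at most $\theta$. The total error is therefore at most
\[
2\theta(3w/\ell)^{1/2}+\theta^2+AN^{-1/2}\le\theta/4
\]
for large $K$. For $H=Z_m(0)$, the identity $\E\bar m_t=\chi_m(t)\sigma(m_t)$ gives an error of at most $3w\theta/\ell+AN^{-1/2}$. This proves \eqref{eq:steer}.

\paragraph{Step 3: cancelling the sampling error.}
Start with $\sigma_0=0$. Given $\sigma_j$, generate $M=\lceil K^4\theta^{-2}\rceil$ words by Step 2 with $\sigma=\sigma_j$. Let $\nu_j$ be the law of a uniformly chosen rotation of a uniformly chosen word from this batch.

By \eqref{eq:steer} and Bernstein's inequality for martingales, for each $H$, the bound $|(\nu_j-\mu^\circ-\sigma_j)(H)|\le\theta/2$ fails with probability at most $4e^{-cK^2}$. Since $|\mathcal H|=e^{O(K)}$, we can fix a batch with $\|\nu_j-\mu^\circ-\sigma_j\|\le\theta/2$. Then
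\[
\sigma_{j+1}=2(\mu^\circ+\sigma_j-\nu_j)
\]
again satisfies the conditions of Step 2.

Run $J=K^2$ rounds. They use $JM\le A\le e^{\delta K}$ words, as required. The sum $\sum_{j<J}2^{-j}(\nu_j-\mu^\circ)$ telescopes to $-2^{-J}\sigma_J$. So the probability measure $\nu$ proportional to $\sum_{j<J}2^{-j}\nu_j$ satisfies $\|\nu-\mu^\circ\|\le2^{-K^2}$.

\paragraph{Step 4: conclusion.}
Restrict $\nu$ to $\{0,\ldots,L\}$, where $L=\lfloor N/2\rfloor$. As in Step 2.1, every monomial on a $w$-pair has means under $\nu$ and $\mu^\circ$ that differ by at most $3\cdot2^{-K^2}$. The indicator of a pattern on a $w$-pair is a constant plus a signed sum of at most $A$ monomials, and the pattern has $\mu$-probability at least $1/A$. Hence $|\nu_F-\mu_F|\le A2^{-K^2}\mu_F$ for every $w$-pair $F$.

By Step 1, a single map $\Phi$ sends every subword of length $K$ to the letter that follows it. At any given position, it errs under $\nu$ only when the window wraps around, which has probability at most $K/N$. Lemma \ref{lem:glue} with $b=k$ gives
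\[
e(k,K)\le K/N+L^CA2^{-K^2}+K/(L-1)=O(K/N).
\]
Since $\delta$ is arbitrary, the proof is complete. \eop

\subsection{Auxiliary Lemmas}
\label{sec:aux}

The first lemma turns an approximate imitation on a finite interval into an exact, stationary and mixing one.

\begin{lemma}\label{lem:glue}
Let $b\ge1$ and $L>K$. Let $\nu$ be a law on $\cS^{\{0,\ldots,L\}}$, with $|\nu_F-\mu_F|\le\eta\mu_F$ pointwise for every $(k+2b)$-pair $F\subset\{0,\ldots,L\}$. Suppose $\nu\{x_t\ne\Phi(x_{t-K},\ldots,x_{t-1})\}\le e'$ for $K\le t\le L$. Then
\[
e(k,K)\le e'+L^C\eta+K/(L-1),
\]
where $C$ depends only on $P$ and an upper bound for $k/b$.
\end{lemma}

\noindent\textbf{Proof}:
We first make the marginals exact. Partition $\{0,\ldots,L\}$ into consecutive cells of length $b$, the last possibly shorter. Let $\mathcal F$ be the family of unions of cells that are contained in two runs of $\lceil k/b\rceil+1$ consecutive cells. Every $k$-pair lies in a member of $\mathcal F$. Every member is a $(k+2b)$-pair, and has at most $r=2\lceil k/b\rceil+2$ cells.

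Put $\sigma^0=\nu-\mu$, and for $j=0,\ldots,r$, define
\[
\zeta^j=\sum_{F\in\mathcal F\text{ with $j$ cells}}\sigma^j_F\otimes\mu_{F^c},\qquad\sigma^{j+1}=\sigma^j-\zeta^j .
\]
The marginal of a summand on $G$ is $\sigma^j_{F\cap G}\otimes\mu_{G\setminus F}$. By induction, $\sigma^{j+1}$ therefore has zero marginal on all members of $\mathcal F$ with at most $j$ cells. So $\zeta=\sum_j\zeta^j$ has the same marginals on $\mathcal F$ as $\nu-\mu$.

All ratios $P^n(a,a')/\pi(a')$ with $n\ge1$ lie in $[p_{\min},1/p_{\min}]$, so $\mu_F\otimes\mu_{F^c}\le p_{\min}^{-4r}\mu$. Each sum has at most $(L+1)^r$ terms. Another induction gives $|\zeta|\le\kappa\mu$, with $\kappa=L^C\eta$. Thus
\[
\lambda=(\nu+\kappa\mu-\zeta)/(1+\kappa)
\]
is a probability measure that agrees with $\mu$ on all $k$-pairs. As $\lambda\ge\nu/(1+\kappa)$, the error of $\Phi$ under $\lambda$ is at most $e'+\kappa$ at each position.

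Next, take a stationary renewal process of cut times, with gaps uniform on $\{L-1,L\}$. Given the cuts, let each segment between consecutive cuts, including both endpoints, have law $\lambda$, with the last letter dropped when the gap is $L-1$. Join the segments so that the past and the future are independent given the letter at a cut. This is consistent, because all endpoints have law $\pi$. It defines a stationary series $X'$.

Take two windows of length $k$, and add to their union all cuts that lie between them. The enlarged set meets each segment in a $k$-pair. Indeed, if the left endpoint of a segment was added, the first window misses that segment. If the right endpoint was added, the second window does. Given the cuts, the law on the enlarged set is the product of these segment marginals, divided by $\pi$ at the shared cuts. The same formula holds for $X$. So $X'$ agrees with $X$ on all $k$-pairs.

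The current segment and the position within it form a finite Markov chain. It is irreducible, because every pair of endpoint letters has positive probability. It is aperiodic, because $L-1$ and $L$ are coprime. Hence $X'\in\mathcal I_k$. Finally, the $K$ lags of a given time reach past a cut with probability at most $K/(L-1)$. \eop
\bigskip

The second lemma shows that the moments of a block can be prescribed while avoiding any sufficiently unlikely set. We use the notation of Section \ref{sec:iv}.

\begin{lemma}\label{lem:depth}
There is a constant $C$, depending only on $P$, such that the following holds with $\tau=\exp\{-C(w+\log\ell)\}$. If $G\subset\cS^\ell$ has $\mu_a(G^c)\le\tau$, and $v\in[-\tau,\tau]^{\mathcal M}$, then some law on $G$ gives every $m\in\mathcal M$ the mean $\mu_a(m)+v(m)$.
\end{lemma}

\noindent\textbf{Proof}:
Here $A$ denotes quantities bounded by $\exp\{O(w+\log\ell)\}$, so that $|\mathcal M|\le A$. If the conclusion fails, the separating hyperplane theorem gives a function
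\[
f=\sum_{m\in\mathcal M}c_m\{m-\mu_a(m)\},\qquad\sum_m|c_m|=1,
\]
with $f<\tau$ on $G$. Since $|f|\le1$ and $\mu_a(f)=0$, this implies $\mu_a(|f|)\le4\tau$. It suffices to show that $|c_m|\le A\mu_a(|f|)$ for all $m$, which is a contradiction when $C$ is large.

Let $m=\prod_{t\in J}1\{x_t=a_t\}$, and let $I$ be the set of sites of the block within distance $w$ of $J$. Fix the letters outside $I$. For $J_0\subset J$, let $x^{J_0}$ equal $a_t$ on $J_0$ and $0$ on $I\setminus J_0$. The alternating sum
\[
\sum_{J_0\subset J}(-1)^{|J\setminus J_0|}f(x^{J_0})
\]
removes the constant, and every monomial whose restriction to $I$ differs from $m$.

Suppose $m$ is not narrow. If a member of $\mathcal M$ restricts to $m$, both of its windows meet $J$. Its support then lies in $I$, so it equals $m$. The alternating sum is therefore $c_m$. The set $I$ has at most $6w$ sites and two components, so each pattern on $I$ has conditional probability at least $1/A$ given the letters outside. Averaging over those letters gives $|c_m|\le A\mu_a(|f|)$.

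Now subtract all these terms from $f$. The remainder has only narrow monomials, and its $L_1$ norm is at most $A\mu_a(|f|)$. A narrow monomial that restricts to $m$ on $I$ equals $m$. So the same argument, applied to the remainder, bounds the narrow coefficients. \eop
\bigskip

The last lemma realizes a small matrix as the off-diagonal covariance of a bounded vector. The idea of inverting a Gaussian covariance identity by a power series is that of \citet{Krivine}.

\begin{lemma}\label{lem:field}
Let $0<\tau\le1$, and let $\Gamma$ be a real symmetric matrix with operator norm at most $\tau^2/50$. There is a centered random vector $\xi$ with $|\xi_i|\le\tau/2$, with $\E\xi_i\xi_j=\Gamma_{ij}$ for $i\ne j$, and with $\prob(|u^\top\xi|>x)\le2e^{-x^2}$ for every Euclidean unit vector $u$.
\end{lemma}

\noindent\textbf{Proof}:
Let $\Gamma'$ be the off-diagonal part of $4e\Gamma/\tau^2$. Its operator norm is at most $8e/50<1/2$. Let $R$ be obtained by applying $\sinh^{-1}$ to each entry of $\Gamma'$. The operator norm is submultiplicative under entrywise products, so the power series of $\sinh^{-1}$ bounds the norm of $R$ by $\arcsin(1/2)<1$.

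Let $W$ be a centered Gaussian vector with covariance $I+R$, and put $\xi_i=(\tau/2)\sin W_i$. For $i\ne j$, we have $\E(\sin W_i\sin W_j)=e^{-1}\sinh R_{ij}$, which gives the stated covariance. Finally, $u^\top\xi$ is a centered $2^{-1/2}$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration gives the tail bound. \eop

\end{document}
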